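\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\sJ}{\mathsf{J}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{A Modulo ADC Behind a Fixed All-Pass Filter Approaches the Rate-Distortion Function of Every Short-Memory Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A modulo analog-to-digital converter (ADC) outputs only the least significant bits of each sample, and its decoder restores the others by prediction. It is known to be nearly optimal for Gaussian inputs, whose structure lies entirely in the spectrum, but it cannot exploit structure such as sparsity. We show that a fixed cascade of all-pass sections in front of a dithered modulo ADC removes this limitation. For every stationary source whose tails and memory decay at least at a stretched-exponential rate, a decoder that knows the law of the source unwraps $N$ samples with probability at least $1-\eta$ at any rate above $R_X(D)+\log_2\ln(6N/\eta)$. Here $R_X$ is the rate-distortion function and $D$ is the mean squared error of the quantizer. The filter depends on the source only through its decay parameter. With a number of sections polylogarithmic in $1/D$ and a quasi-polynomial delay, the converter operates within $O(\log\log(1/D))$ bits per sample of $R_X(D)$. For sources of finite entropy rate at high resolution, we recover the rate formula known for Gaussian inputs. A similar bound holds for the sum rate of an array of converters. We do not claim that the decoder is computationally efficient.
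\end{abstract}

\section{Introduction}

An analog-to-digital converter (ADC) usually produces many more bits than are needed to describe its input, and the excess is removed by digital compression only after it has been acquired. The modulo ADC of Ordentlich, Tabak, Hanumolu, Singer and Wornell~\cite{othsw} avoids acquiring it. The converter quantizes each sample uniformly and outputs the result modulo $M=2^R$. The decoder predicts the sample from the previous ones and picks the representative closest to the prediction. If the prediction error has variance $\sigma_p^2$, in units of the quantizer step, then $N$ samples of a Gaussian input are unwrapped with probability at least $1-\eta$ at the rate
\begin{equation}
R=\tfrac12\log(12\sigma_p^2)+\delta,\qquad \delta=\tfrac12\log\big(\tfrac23\ln(2N/\eta)\big).\label{eq:old}
\end{equation}
It is shown in~\cite{othsw} that the first term approaches the rate-distortion function $R_X(D)$, both at high resolution for finite entropy rate and for oversampled inputs with a flat spectrum.

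The appeal of this architecture is that the converter need not know the structure of the signal. Its optimality, however, comes from a property of Gaussian processes: their prediction error equals their entropy power. For other sources the two can be far apart. Let $\{X_t\}$ be iid, uniform on $[0,1]$ with probability $q$ and zero otherwise. Then $R_X(D)\le\frac q2\log\frac1D+1$ for small $D$. The past is useless for prediction, and any converter that maps each sample separately to $M$ levels has distortion at least $q/(12M^2)$, whatever the decoder. So as $D\to0$, a modulo ADC needs at least $1/q$ times as many bits as the source requires. Finite alphabets, pulse trains and hidden Markov models likewise have structure that the spectrum does not show.

This paper asks whether a modulo ADC can exploit all such structure without being adapted to it. We show that it can, for all sources with short memory, if it is preceded by a fixed linear time-invariant filter. The filter is a cascade of all-pass sections, and so it changes neither the spectrum of the input nor the distortion. Its role is to turn low entropy into a small \emph{nonlinear} prediction error.

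\subsection{Our Contributions}

\subsubsection{Modulo ADCs for Non-Gaussian Sources}
We consider stationary sources that can be approximated by bounded, finitely dependent processes at a stretched-exponential rate (Definition~\ref{def:short}). They need not have a density or a finite entropy rate. Theorem~\ref{thm:main} shows that the rate
\[
R=R_X(D)+\log\ln(6N/\eta)
\]
suffices to unwrap $N$ samples with probability $1-\eta$. One filter serves all sources with a given decay parameter. If the entropy rate is finite and the resolution is high, the backoff falls to the $\delta$ of~\eqref{eq:old}, with $6N$ in place of $2N$, up to an arbitrarily small constant. In contrast to~\cite{othsw}, no unfolded samples are needed for initialization. For the sparse source above, the rate falls from $\frac12\log\frac1D$ to $\frac q2\log\frac1D+O(\log\log\frac1D)$.

\subsubsection{A Polylogarithmic Bound on the Number of Sections}
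The backoff grows with $N$, and $N$ must exceed the delay of the filter. Mere convergence of the prediction error would therefore not give a useful rate, since a very long filter would lose in backoff what it gains in prediction. The main technical result, Proposition~\ref{prop:core}, shows that the number of sections need only be polynomial in the block length and in the \emph{logarithm} of the dynamic range, uniformly over bounded block distributions. This is what makes the total redundancy $O(\log\log\frac1D)$.

\subsubsection{Modulo ADCs for Jointly Stationary Processes}
For jointly stationary short-memory inputs, separate converters with identical filters attain the rate-distortion function of a centralized encoder, up to a backoff of the same order per converter (Theorem~\ref{thm:array}). The division of the sum rate among the converters depends on the source.

These are information theoretic results. The decoder knows the law of the source and evaluates conditional expectations. The filter is assumed to be exact, its delay is quasi-polynomial in $1/D$, and the exponents in our bounds are large.

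\subsection{Related Work}

Unwrapping by prediction goes back to modulo-PCM~\cite{er79}, and the Gaussian analysis in~\cite{othsw} builds on~\cite{zke08} and~\cite{oe17}. Later work removed the need to know the second-order statistics~\cite{ro21,whow22}, determined the sampling rate needed for bandlimited inputs~\cite{bkr17,ro19}, and studied stability~\cite{rs26} and folding by lattices~\cite{ke26}. Boufounos~\cite{boufounos12} combines modulo quantization with random projections of a finite-dimensional signal. We know of no earlier result in which a modulo ADC approaches the rate-distortion function of a general non-Gaussian process.

Dithered quantization comes within $0.754$ bits of $R_X(D)$ for any source~\cite{ziv85,zf92}, but it uses a full-range quantizer followed by an entropy coder, and so it does not reduce the number of raw bits. Cascades of all-pass sections were introduced as artificial reverberators by Schroeder and Logan~\cite{sl61}. Popat and Zeger~\cite{pz92} placed a dispersive filter before a scalar quantizer to make the marginal distribution Gaussian. This gives every memoryless source the performance of a Gaussian source with the same \emph{variance}. We obtain that of a Gaussian source with the same \emph{entropy}.

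Kanter~\cite{kanter79} and Shepp, Slepian and Wyner~\cite{ssw80} bounded the nonlinear prediction error of a filtered process from below by its entropy power; see also~\cite{fang19}. Rosenblatt~\cite{rosenblatt95} showed that, under auxiliary assumptions, the best predictor of a non-Gaussian autoregression that is not minimum phase is nonlinear. We need an upper bound, with an explicit dependence on the resolution and with Gaussian tails.

Several ingredients of the proof are borrowed. Recursively combining independent copies of a variable with side information is the idea behind polar codes~\cite{arikan09}, and a slow phase followed by a phase that improves the tails is familiar from their analysis~\cite{gx15}. Lemma~\ref{lem:drop} is a stability estimate for the projection argument behind Stam's inequality~\cite{stam59,jb04}. Unlike the estimates in~\cite{jb04}, it needs no Poincar\'e constant. Reeves and Pfister~\cite{rp19} relate entropy increments to estimation error for Gaussian random measurements. Our filter involves no randomness.

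\subsection{Organization}

Section~\ref{sec:prelim} defines the converter and the class of sources, and states the main result. Section~\ref{sec:core} analyzes the cascade on an array of independent blocks. Section~\ref{sec:scalar} constructs the decoder and proves the main result. Section~\ref{sec:joint} treats jointly stationary inputs, and Section~\ref{sec:conc} concludes.

\section{Preliminaries and Main Result}\label{sec:prelim}

We write $\log$ for the base-2 logarithm. Rates are in bits in the statements of the theorems and the corollary; elsewhere in Sections~\ref{sec:core}--\ref{sec:joint}, information quantities are in nats. We use $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and $\|f\|_1$ for the sum of the absolute values of the taps of a filter $f$. The letter $G$, with or without decorations, denotes independent standard Gaussian noise unless stated otherwise.

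Let $z$ denote the unit delay and let $b=1/\sqrt2$. The front end is
\begin{equation}
H(z)=\prod_{j=1}^kB\big(z^{T^j}\big),\qquad B(z)=\frac{z-b}{1-bz}=-b+\sum_{i\ge1}b^{i+1}z^i .\label{eq:H}
\end{equation}
It is causal and stable. Since $B(z)B(1/z)=1$, it preserves energy and its inverse is its time reversal. We denote its taps by $h_j$ and call $p=T^{k+1}$ its \emph{delay}.

The filter starts from rest, so its input is $X^{\mathrm{on}}_t=X_t\mathbf 1\{t\ge1\}$. With iid dithers $U_t$ uniform on $[0,1)$, the converter outputs $\lfloor\alpha(HX^{\mathrm{on}})_t+U_t\rfloor\bmod M$. After subtracting $U_t-\frac12$, the decoder has
\begin{equation}
Y_t=[V_t]\bmod M,\qquad V_t=\alpha(HX^{\mathrm{on}})_t+Z_t,\label{eq:model}
\end{equation}
where the $Z_t$ are iid, uniform on $(-\frac12,\frac12]$ and independent of the source~\cite{othsw}. The rate is $R=\log M$ and the distortion of the quantizer is $D=1/(12\alpha^2)$.

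A process is \emph{$m$-dependent} if, for every $t$, its samples up to time $t$ are independent of its samples after time $t+m$.

\begin{definition}\label{def:short}
A stationary process $\{X_t\}$ has \emph{short memory} with parameter $\gamma\in(0,1)$ if, for every integer $m\ge1/\gamma$, there is a stationary $m$-dependent process $\{X^{(m)}_t\}$ on the same probability space such that, for all $t$,
\[
|X_t^{(m)}|\le m,\qquad \EE\big(X_t-X_t^{(m)}\big)^2\le e^{-m^\gamma}.
\]
\end{definition}

Suppose that $X_t$ is a time-invariant function of an iid sequence $\{\xi_t\}$, and that $\Pr(|X_0|>j)$ and $\|X_0-\EE[X_0\mid\xi_{-j},\dots,\xi_j]\|_2$ are both $O(e^{-j^a})$ for some $a>0$. Clipping the conditional expectation shows that the definition holds for some $\gamma$. This covers iid sources and stable ARMA processes with such tails, and hidden Markov sources with such tails over a finite irreducible aperiodic chain. It also covers sampled Poisson pulse trains with bounded amplitudes whose pulse decays like $e^{-|t|^a}$. For $a<1$ such a pulse can be strictly bandlimited.

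Let $R_X(D)$ be the rate-distortion function under squared error. Let $\bar h(X)=\lim_nh(X_1^n)/n$, and let $R_{\mathrm{SLB}}(D)=\bar h(X)-\frac12\log(2\pi eD)\le R_X(D)$ be Shannon's lower bound~\cite{berger71}.

\begin{theorem}\label{thm:main}
For $\gamma,\epsilon\in(0,1)$ there is a constant $c=c(\gamma,\epsilon)$ with the following property. Let $D\in(0,\frac1{12}]$, $N\ge1$ and $\eta\in(0,\frac12]$, and put $\alpha=(12D)^{-1/2}$ and $\Lambda=\ln(6N/\eta)$. There are integers
\begin{equation}
k\le\big(\ln\tfrac1D+\ln\Lambda\big)^c,\qquad T\le\big(\ln\tfrac1D+\Lambda\big)^c,\label{eq:size}
\end{equation}
which do not depend on the source, such that the following holds for every source with short memory of parameter $\gamma$. If
\begin{equation}
\log M\ge R_X(D)+\log\Lambda,\label{eq:rate}
\end{equation}
then a randomized decoder that knows the law of the source recovers $V_1,\dots,V_N$ from $Y_1,\dots,Y_N$ with probability at least $1-\eta$. Conditioned on this event, it reconstructs each of $X_1,\dots,X_{N-p}$ with mean squared error at most $(1+\epsilon)D/(1-\eta)$.

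If moreover $\bar h(X)>-\infty$, there is $D_0>0$, depending on the source, $\gamma$ and $\epsilon$, such that whenever $\Lambda D\le D_0$, condition~\eqref{eq:rate} may be replaced by
\begin{equation}
\log M\ge R_{\mathrm{SLB}}(D)+\tfrac12\log\big(\tfrac23\Lambda\big)+\epsilon.\label{eq:rateslb}
\end{equation}
\end{theorem}

The next statement accounts for the delay and for the distortion caused by overload.

\begin{corollary}\label{cor:loglog}
For each $\gamma$ there is $C$ such that, for all sufficiently small $D$, one filter~\eqref{eq:H} with $k\le\ln^C\frac1D$ and one record length $N\le\exp(\ln^C\frac1D)$ serve every source with short memory of parameter $\gamma$. With a suitable modulus and decoder, the unconditional mean squared error is at most $D$, and the converter outputs at most
\[
R_X(D)+C\log\log\tfrac1D
\]
bits per reconstructed sample.
\end{corollary}

\section{Entropy and Prediction in a Cascade of All-Pass Sections}\label{sec:core}

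The past outputs of $B$ determine its past inputs up to one real number, the state of the section. For a white Gaussian input they carry no information about this state. For other inputs they generally do, and the prediction error then decreases while the entropy is conserved. Sections with widely separated delays repeat this effect along independent directions. We now quantify it in a finite-dimensional model.

\subsection{The Recursion}

Fix an integer $L\ge20$, and identify $\lambda\in\RR^{L+1}$ with the polynomial $\sum_{i=0}^L\lambda_iz^i$. Let
\[
P=\operatorname{span}\{z^i(z-b):1\le i\le L-1\},\qquad c_L=\sqrt{1-2^{-L}},
\]
\[
g=\frac{(-c_L^2,\,b,\,b^2,\dots,b^L)}{c_L\sqrt{1+c_L^2}},\qquad w=\frac{(1,\,b,\,b^2,\dots,b^L)}{\sqrt{1+c_L^2}} .
\]
Then $g$ and $w$ are orthonormal and span $P^\perp$, and $g(b)=0$. The vector $g$ is a truncated version of $B$, and $P$ represents its past outputs. Direct calculation gives
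\begin{equation}
\|g-B\|_1\le3b^L,\quad \|g\|_1,\|B\|_1\le3,\quad \max_i|g_i|\le\tfrac34,\quad |g_0|\le b,\quad w_0^2\ge\tfrac12,\quad |g_0w_0|\ge\tfrac13 .\label{eq:g}
\end{equation}

A \emph{pair} $(A,S)$ consists of a random vector $A\in\RR^n$ and side information $S$. Given a pair, take independent copies $(A_i,S_i)$, $0\le i\le L$, and write $\lambda\cdot A=\sum_i\lambda_iA_i$ and $S_\bullet=(S_0,\dots,S_L)$. One \emph{step} produces the pair
\[
A^+=g\cdot A,\qquad S^+=\big(S_\bullet,\ (\lambda\cdot A)_{\lambda\in P}\big).
\]

Let $X\in\RR^n$ satisfy $|X|\le K$, where $K\ge3$, and put $\ell=\ln K$. Start from $A^{(0)}=X+G$ with no side information. Let $(A^{(k)},S^{(k)})$ be the pair after $k$ steps, and let $\Sigma_k=\EE\Cov(A^{(k)}\mid S^{(k)})$. Explicitly, if $W=(X_\bi+G_\bi)_{\bi\in\{0,\dots,L\}^k}$ is an array of independent copies of $X+G$, then $A^{(k)}=g^{\otimes k}\cdot W$, and $S^{(k)}$ is equivalent to the orthogonal projection of $W$ on
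\begin{equation}
\mathcal P_k=\bigoplus_{j=1}^k\ g^{\otimes(j-1)}\otimes P\otimes(\RR^{L+1})^{\otimes(k-j)} .\label{eq:Pk}
\end{equation}
The summands are orthogonal to each other and to $g^{\otimes k}$. Hence $g^{\otimes k}\cdot G$ is a standard Gaussian component of $A^{(k)}$ that is independent of the $X_\bi$ and of $S^{(k)}$. Also, conditioning $A^+$ on $S_\bullet$ alone leaves the mean conditional covariance unchanged. Therefore
\begin{equation}
\bI\preceq\Sigma_{k+1}\preceq\Sigma_k\preceq2K^2\bI .\label{eq:mono}
\end{equation}

\begin{proposition}\label{prop:core}
There is an absolute constant $c$ such that the following holds. Let $\epsilon\in(0,\frac12)$, $k_*=\lceil(n\ell/\epsilon)^c\rceil$ and $L\ge k_*^2$. Then for some $\kappa\le k_*$,
\[
\tfrac12\ln\det\Sigma_\kappa\le I(X;X+G)+\epsilon .
\]
\end{proposition}

The proof uses three lemmas. The first shows that a step nearly conserves entropy. The second shows that a step lowers the entropy of a noisy version of $A$, unless the Hessian of the log-density of that version is nearly constant. The third shows that nearly constant Hessians at all noise levels, with a condition at the largest level, force Gaussianity. Only $O(\ln(nK/\epsilon))$ octaves of noise level matter, which explains the logarithmic dependence on $K$.

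\subsection{The Effect of One Step}

Call a pair \emph{normalized} if $\EE\Cov(A\mid S)\preceq\bI$ and $A=A^\circ+G/(\sqrt2K)$, with $G$ independent of $(A^\circ,S)$. By~\eqref{eq:mono}, $(\Sigma_{k_0}^{-1/2}A^{(k)},S^{(k)})$ is normalized whenever $k\ge k_0$. Steps commute with linear changes of coordinates in $\RR^n$. Put $\beta=2n\ell/L$.

\begin{lemma}\label{lem:cons}
For a normalized pair, $h(A^+\mid S^+)\le h(A\mid S)+\beta$.
\end{lemma}

\begin{proof}
Let $\Delta_i=A_{i+1}-bA_i$ for $0\le i<L$. Then $S^+$ is equivalent to $(S_\bullet,\Delta_1,\dots,\Delta_{L-1})$. Since $g(b)=0$, the vector $A^+$ equals $(-g_0/b)\Delta_0$ plus a function of $S^+$, and $|g_0/b|\le1$. By the chain rule and stationarity in $i$,
\[
h(A^+\mid S^+)\le h(\Delta_0\mid\Delta_1,\dots,\Delta_{L-1},S_\bullet)\le\tfrac1L\,h(\Delta_\bullet\mid S_\bullet).
\]
The map $(A_0,\dots,A_L)\mapsto(A_0,\Delta_\bullet)$ preserves volume, so
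\[
h(\Delta_\bullet\mid S_\bullet)=(L+1)h(A\mid S)-h(A_0\mid\Delta_\bullet,S_\bullet).
\]
The differences $\Delta_\bullet$ reveal everything except $w\cdot A$. If we condition also on all the $A_i^\circ$, then $A_0$ is Gaussian with covariance $w_0^2\bI/(2K^2)\succeq\bI/(4K^2)$. Since $h(A\mid S)\le\frac n2\ln(2\pi e)$, we get
\[
h(A\mid S)-h(A_0\mid\Delta_\bullet,S_\bullet)\le\tfrac n2\ln(4K^2)\le2n\ell .
\]
The three displays give the claim.
\end{proof}

For $u>0$ let $A^u=A+\sqrt u\,G'$. Let $\rho$ and $\Xi$ be the gradient and the Hessian of the logarithm of the conditional density of $A^u$ given $S$, evaluated at $A^u$. Define
\[
\varphi(u)=h(A^u\mid S),\qquad \sJ(u)=\EE|\rho|^2,\qquad \nu(u)=u^2\,\EE|\Xi-\EE\Xi|^2,\qquad \mmse(u)=\EE\big|A-\EE[A\mid A^u,S]\big|^2 .
\]
We use the standard heat flow identities~\cite{stam59,villani00}, averaged over $S$:
\begin{equation}
\varphi'=\tfrac12\sJ,\qquad \sJ'=-\EE|\Xi|^2,\qquad \EE\rho\rho^{\mathsf T}=-\EE\Xi,\qquad \mmse(u)=nu-u^2\sJ(u).\label{eq:heat}
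\end{equation}
Differentiating the Gaussian kernel gives $\sqrt u\rho=-\EE[G'\mid A^u,S]$ and $u\Xi=\Cov(G'\mid A^u,S)-\bI$. Similarly, $u^{3/2}$ times the third derivative of the log-density is minus the third conditional cumulant of $G'$. By Jensen's inequality, the fourth moments of these three scaled quantities are bounded by a polynomial in $n$, for all pairs and all $u$. We will also use the inequality
\begin{equation}
\EE\Big|\sum_iy_iE_i\Big|^4\le3\big(\EE|E_0|^2\big)^2+\max_iy_i^2\ \EE|E_0|^4,\label{eq:four}
\end{equation}
valid for iid centered vectors $E_i$ and weights with $\sum_iy_i^2=1$.

\begin{lemma}\label{lem:drop}
There is $C_n\ge1$, bounded by a fixed polynomial in $n$, such that for every normalized pair, $u>0$ and $\theta\in(0,1]$,
\[
\varphi_+\big((1+\theta)u\big)\le\varphi\big((1+\theta)u\big)-\frac{\theta\,\nu(u)^2}{C_n}+C_n\theta^2+\beta,
\]
where $\varphi_+$ is the function $\varphi$ of the pair $(A^+,S^+)$.
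\end{lemma}

\begin{proof}
Take independent copies of $(A,S,G')$, with gradients $\rho_i$ and Hessians $\Xi_i$. Let $\mathcal F$ be generated by $S_\bullet$ and $(\lambda\cdot A^u)_{\lambda\in P}$. Let $\mathcal G$ be generated by $\mathcal F$ and $g\cdot A^u$. Thus $\mathcal G$ reveals all coordinates of $(A_0^u,\dots,A_L^u)$ except $w\cdot A^u$. Put $F=g\cdot\rho$. The score of $g\cdot A^u$ given $\mathcal F$ is $\EE[F\mid\mathcal G]$, and $\EE|F|^2=\sJ(u)$. Its conditional Fisher information is therefore
\[
\sJ_c=\sJ(u)-\|F-\EE[F\mid\mathcal G]\|_2^2 .
\]

We bound the last term from below with a test function. Let $f$ be the joint density of $(A_0^u,\dots,A_L^u)$ given $S_\bullet$, and let $\partial_s$ be the derivative in the direction $w\otimes e_s$, for $1\le s\le n$. Put $\Gamma=\Xi_0-\EE\Xi$, and define $\xi\in\RR^n$ by
\[
\xi_r=\frac1f\sum_s\partial_s(\Gamma_{sr}f)=\sum_s\big(\partial_s\Gamma_{sr}+\Gamma_{sr}\,(w\cdot\rho)_s\big).
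\]
The moment bounds above and~\eqref{eq:four} give $\EE|\xi|^2\le\mathrm{poly}(n)/u^3$. They also justify the following integrations by parts. Since $f\xi_r$ is a divergence in the directions that $\mathcal G$ does not reveal, $\EE[\xi\mid\mathcal G]=0$. Moreover,
\[
\EE\langle F,\xi\rangle=-\sum_{r,s}\EE[\Gamma_{sr}\,\partial_sF_r]=-\sum_ig_iw_i\,\EE\langle\Gamma,\Xi_i\rangle=-g_0w_0\,\frac{\nu(u)}{u^2},
\]
because $\Gamma$ is centered and independent of $\Xi_i$ for $i\ne0$. The Cauchy--Schwarz inequality and~\eqref{eq:g} yield
\begin{equation}
u\sJ_c\le u\sJ(u)-\nu(u)^2/\mathrm{poly}(n).\label{eq:stam}
\end{equation}

Next, realize the noise in $\varphi_+((1+\theta)u)$ as $\sqrt u\,g\cdot G'+\sqrt{\theta u}\,G''$. The vectors $(\lambda\cdot G')_{\lambda\in P}$ are independent of this noise and of $(A^+,S^+)$, so conditioning on them does not change the entropy. Together with $S^+$ they determine $\mathcal F$. Hence
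\[
\varphi_+((1+\theta)u)\le h\big(g\cdot A^u+\sqrt{\theta u}\,G''\mid\mathcal F\big)\le h(g\cdot A^u\mid\mathcal F)+\tfrac12\theta u\sJ_c\le\varphi(u)+\beta+\tfrac12\theta u\sJ_c .
\]
The second inequality holds because entropy is concave along the heat flow, by~\eqref{eq:heat}. The third is Lemma~\ref{lem:cons} for the normalized pair $(A^u/\sqrt{1+u},S)$. Finally, $|\sJ'(t)|\le\mathrm{poly}(n)/u^2$ for $t\ge u$, so
\[
\varphi((1+\theta)u)\ge\varphi(u)+\tfrac12\theta u\sJ(u)-\theta^2\,\mathrm{poly}(n).
\]
Subtract the last two displays and use~\eqref{eq:stam}.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $(A,S)$ be normalized, let $0<u_1<u_2$, and suppose that
\[
\Upsilon=n-\mmse(u_2)+\int_{u_1}^{u_2}(1+u)\,\nu(u)\,\frac{du}u<\frac12 .
\]
Then
\[
\tfrac n2\ln(2\pi e)-h(A\mid S)\le\Upsilon+nK^2u_1+\frac n{2u_2} .
\]
\end{lemma}

\begin{proof}
By the Cram\'er--Rao inequality, $\EE\rho\rho^{\mathsf T}-\bI/(1+u)$ is positive semidefinite. Its trace is $x(u)=\sJ(u)-n/(1+u)$, so its Frobenius norm is at most $x(u)$. Since $\EE|\Xi|^2=|\EE\rho\rho^{\mathsf T}|^2+\nu/u^2$, the identities~\eqref{eq:heat} give
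\[
-x'\le\frac{2x}{1+u}+x^2+\frac{\nu}{u^2}.
\]
In terms of $\psi=u(1+u)x$, this reads
\[
-\psi'\le-x(1-\psi)+(1+u)\,\nu/u .
\]
Also $\psi(u_2)=n-(1+1/u_2)\mmse(u_2)\le n-\mmse(u_2)$. Integrating from $u\ge u_1$ to $u_2$,
\[
\psi(u)+\int_u^{u_2}x(1-\psi)\le\Upsilon .
\]
Thus $\psi(u)\le\Upsilon$ as long as $\psi\le1$ on $[u,u_2]$. By continuity, $\psi\le\frac12$ on all of $[u_1,u_2]$, and hence $\int_{u_1}^{u_2}x\le2\Upsilon$. On $(0,u_1)$ we have $x\le\sJ\le2nK^2$, because of the Gaussian component of $A$.

The function $d(u)=\frac n2\ln(2\pi e(1+u))-\varphi(u)$ has derivative $-x/2$. Since $\varphi(u)\ge\frac n2\ln(2\pi eu)$, we have $d(u_2)\le n/(2u_2)$. The claim follows from $d(0)=d(u_2)+\frac12\int_0^{u_2}x$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

\begin{proof}
Set
\[
\zeta=\sqrt{\epsilon/200},\qquad \varrho=2n/\zeta,\qquad u_1=\frac{\epsilon}{8nK^2},\qquad u_2=\frac{n\varrho^2}{\zeta^2},\qquad \omega=\ln\frac{u_2}{u_1} .
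\]
We choose below two integers $m_0,m_1$, which are polynomial in $n\ell/\epsilon$ and do not depend on $L$. By~\eqref{eq:mono}, $\ln\det\Sigma_k$ is nonincreasing and lies in $[0,3n\ell]$. So among the first $\lceil3n\ell/\zeta^2\rceil$ runs of $m_0+m_1$ steps there is one, starting at some $k_0$, over which it drops by at most $\zeta^2$. Multiply all vectors by $\Sigma_{k_0}^{-1/2}$, which is a contraction. In the new coordinates the pairs of this run are normalized, $\Sigma_{k_0}=\bI$, and
\begin{equation}
n-\tr\Sigma_k\le-\ln\det\Sigma_k\le\zeta^2 .\label{eq:flat}
\end{equation}
Let $\mathcal K$ be the set of the $m_1$ indices $k$ with $k_0+m_0\le k<k_0+m_0+m_1$.

\emph{The largest noise level.} We claim that for $k\in\mathcal K$,
\begin{equation}
n-\mmse_k(u_2)\le10\zeta^2 .\label{eq:top}
\end{equation}
Let $E_k=A^{(k)}-\EE[A^{(k)}\mid S^{(k)}]$. Let $\bar E$ be the error obtained by conditioning $A^{(k)}$ only on the copies of $S^{(k_0)}$. It is a sum of independent copies of $E_{k_0}$ with weights $g^{\otimes(k-k_0)}$. By orthogonality and~\eqref{eq:flat}, $\|\bar E-E_k\|_2\le\zeta$.

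Applying~\eqref{eq:four} to $A^{(k_0)}-\EE A^{(k_0)}$ in the original coordinates gives $\EE|E_{k_0}|^4=O((K^2+n)^2)$. Applying it to $\bar E$ gives
\[
\EE|\bar E|^4\le3n^2+(9/16)^{m_0}\,O\big((K^2+n)^2\big)\le4n^2
\]
for a suitable $m_0=O(\ell+\ln n)$. Truncating $\bar E$ at radius $\varrho$ therefore changes it by at most $\zeta$ in $L^2$. So $E_k=E^\flat+E^\sharp$ with $|E^\flat|\le\varrho$ and $\|E^\sharp\|_2\le2\zeta$.

Write $(A,S)$ for the $k$th pair, and consider the orthogonal projection $\mathcal T=\EE[\,\cdot\mid A^{u_2},S]-\EE[\,\cdot\mid S]$. The observation $A^{u_2}$ depends on the underlying array only through $A$. By Pinsker's inequality,
\[
\|\mathcal TE^\flat\|_2^2\le2\varrho^2\,I(A;A^{u_2}\mid S)\le\varrho^2n/u_2=\zeta^2 .
\]
Hence $\tr\Sigma_k-\mmse_k(u_2)=\|\mathcal TE_k\|_2^2\le9\zeta^2$. Together with~\eqref{eq:flat}, this proves~\eqref{eq:top}.

\emph{The intermediate noise levels.} We claim that some $\kappa\in\mathcal K$ satisfies
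\begin{equation}
\int_{u_1}^{u_2}\nu_\kappa(u)\,\frac{du}u\le v,\qquad v=\frac{\epsilon}{4(1+u_2)} .\label{eq:mid}
\end{equation}
Suppose not. Then $\int\nu_k^2\,du/u\ge v^2/\omega$ for all $k\in\mathcal K$. Put
\[
\theta=\frac{v^2}{2C_n^2\omega^2},\qquad \mu=\frac{v^4}{8C_n^3\omega^3},\qquad \Psi_k=\int_{u_1}^{u_2}\varphi_k\big((1+\theta)u\big)\frac{du}u .
\]
The quantities $\omega$ and $1/\mu$ are bounded by polynomials in $n\ell/\epsilon$, so $L\ge k_*^2$ gives $\beta\omega\le\mu$ when $c$ is large. By Lemma~\ref{lem:drop},
\[
\Psi_k-\Psi_{k+1}\ge\frac{\theta v^2}{C_n\omega}-C_n\theta^2\omega-\beta\omega=2\mu-\beta\omega\ge\mu\qquad(k\in\mathcal K).
\]
But $\frac n2\ln(2\pi et)\le\varphi_k(t)\le\frac n2\ln(2\pi e(1+t))$, so all the $\Psi_k$ lie in an interval of length $\frac12n\omega\ln(1+1/u_1)$. This is a contradiction if $m_1=\lceil n\omega\ln(1+1/u_1)/\mu\rceil$.

\emph{Conclusion.} For large $c$ we have $\kappa\le k_*$ and $k_*\beta\le\epsilon/2$. By~\eqref{eq:top} and~\eqref{eq:mid}, Lemma~\ref{lem:rigid} applies to the $\kappa$th pair with $\Upsilon\le0.3\epsilon$. As $\det\Sigma_\kappa\le1$, it gives
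\[
\tfrac12\ln\det(2\pi e\Sigma_\kappa)-h(A^{(\kappa)}\mid S^{(\kappa)})\le0.3\epsilon+\epsilon/8+\zeta^2\le\epsilon/2 .
\]
The left side does not depend on the coordinates. In the original ones, Lemma~\ref{lem:cons} gives $h(A^{(\kappa)}\mid S^{(\kappa)})\le h(X+G)+\epsilon/2$. Finally, $I(X;X+G)=h(X+G)-\frac n2\ln(2\pi e)$.
\end{proof}

\section{Modulo ADCs for Scalar Stationary Processes}\label{sec:scalar}

We first treat a stationary $m$-dependent source with $|X_t|\le m$. Fix $\alpha\ge1$, a block length $n$, $\epsilon\in(0,\frac12)$ and $\Lambda\ge\ln12$, and put
\begin{equation}
\sigma^2=\frac{\Lambda}{2\pi^2},\qquad K=3\alpha m\sqrt n,\qquad L=\lfloor T/4\rfloor,\qquad I_n=\frac1nI(X_1^n;\,\alpha X_1^n+\sigma G).\label{eq:par}
\end{equation}
Since $\sigma\ge1/3$, the block $(\alpha/\sigma)X_1^n$ has norm at most $K$. We apply Proposition~\ref{prop:core} to this block and keep the notation $k_*$ and $\kappa$.

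\subsection{Gaussian Noise and a Virtual Past}

Section~\ref{sec:core} assumes Gaussian noise, whereas the quantization noise is uniform. The decoder corrects this by adding noise of its own.

\begin{lemma}\label{lem:noise}
Let $Z$ be uniform on $(-\frac12,\frac12]$. There is an independent random variable $Z'$ such that the law of $Z+Z'$ is within total variation distance $2e^{-\Lambda}$ of $\mathcal N(0,\sigma^2)$.
\end{lemma}

\begin{proof}
Let $f$ be the $\mathcal N(0,\sigma^2)$ density. By Poisson summation, $\sum_{j\in\mathbb Z}f(y+j)=1+2\sum_{j\ge1}e^{-\Lambda j^2}\cos(2\pi jy)$. Define
\[
F(x)=\sum_{j\ge0}f(x-j-\tfrac12)\quad(x<0),\qquad F(x)=1-\sum_{j\ge0}f(x+j+\tfrac12)\quad(x\ge0).
\]
This function increases on each half-line. Its jump at zero is $1-\sum_{j}f(j+\frac12)$, which is nonnegative because the series above alternates at $y=\frac12$. So $F$ is a distribution function, and we give $Z'$ this law. The density of $Z+Z'$ is $F(y+\frac12)-F(y-\frac12)$. It equals $f(y)$ for $|y|>\frac12$, and $f(y)+1-\sum_jf(y+j)$ for $|y|<\frac12$. The distance is thus at most $\sum_{j\ge1}e^{-\Lambda j^2}\le2e^{-\Lambda}$.
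\end{proof}

The decoder also supplies the past that the filter did not see. It draws an independent copy $X'$ of the source and sets $X'^{\,\mathrm{off}}_t=X'_t\mathbf 1\{t\le0\}$. It draws iid variables $Z'_t$ as in Lemma~\ref{lem:noise}, and standard Gaussian variables $G_t$ for $t\le0$. Define
\begin{equation}
C_t=\alpha(HX'^{\,\mathrm{off}})_t+Z'_t,\qquad
O_t=\begin{cases}(\alpha/\sigma)(HX'^{\,\mathrm{off}})_t+G_t,&t\le0,\\ (V_t+C_t)/\sigma,&t\ge1.\end{cases}\label{eq:O}
\end{equation}
By Lemma~\ref{lem:noise}, the law of $(O_t)_{t\le N}$ is within total variation distance $2Ne^{-\Lambda}$ of its law in the \emph{Gaussian model}
\begin{equation}
O=HW,\qquad W=\bar X+G,\qquad \bar X=(\alpha/\sigma)(X'^{\,\mathrm{off}}+X^{\mathrm{on}}).\label{eq:ideal}
\end{equation}
Here we used that the inverse of $H$ maps white Gaussian noise to white Gaussian noise.

\subsection{The Predictor}

We work in the model~\eqref{eq:ideal} and assume $k\ge k_*$ and $T\ge4(n+m)$.

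The product of the $n$ squared pivots in the Cholesky factorization of $\Sigma_\kappa$ is $\det\Sigma_\kappa$. So there are an index $r$ and a vector $\ba\in\RR^n$, with $a_r=1$ and $a_s=0$ for $s>r$, such that $\sigma_*^2=\ba^{\mathsf T}\Sigma_\kappa\ba\le(\det\Sigma_\kappa)^{1/n}$. By~\eqref{eq:mono} and Proposition~\ref{prop:core},
\begin{equation}
1\le|\ba|\le\sigma_*\le e^{I_n+\epsilon}.\label{eq:sigmastar}
\end{equation}

Fix a time $t$ and let $\tau_j=T^{k+1-j}$, so that the first step corresponds to the longest delay. Place at site $\bi\in\{0,\dots,L\}^k$ the block
\[
\big(W_{t-r+s-\sum_ji_j\tau_j}\big)_{1\le s\le n}.
\]
Distinct blocks are more than $m$ samples apart, so they are independent. At most one of them contains both a time $\le0$ and a time $\ge1$. All the others have the law of $(\alpha/\sigma)X_1^n+G$.

Fixing the last $k-\kappa$ indices to a value $\bi'$ gives a subarray. Let $(A_{\bi'},S_{\bi'})$ be the result of $\kappa$ steps on this subarray, with $S_{\bi'}$ represented as the projection on $\mathcal P_\kappa$. Let $y=g^{\otimes(k-\kappa)}$.

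Let $\Phi(S^{(\kappa)})=\EE[A^{(\kappa)}\mid S^{(\kappa)}]$, with $\Phi$ defined everywhere by Bayes' formula. It is the posterior mean of $g^{\otimes\kappa}\cdot\bar X$, given the projection of the subarray of $\bar X$ in standard Gaussian noise. Its Jacobian is the posterior covariance of these two vectors, each of which has norm at most $(L+1)^{\kappa/2}K$. Therefore
\begin{equation}
|\Phi|\le3^\kappa K,\qquad \operatorname{Lip}(\Phi)\le T^kK^2.\label{eq:Phi}
\end{equation}

We now show that the side information is available, up to a tiny error, from past values of $O$. In~\eqref{eq:Pk}, use the vectors $z^i(z-b)$ as a basis of $P$ and the unit vectors as a basis of $\RR^{L+1}$. The resulting basis of $\mathcal P_\kappa$ has Gram matrix at least $(1-b)^2\bI\succeq\bI/16$. So $S_{\bi'}$ is a linear function, of norm at most $4$, of the corresponding functionals of $W$. Each scalar functional has the form $(fW)_t$, where
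\[
f(z)=z^{i\tau_j+d}\,(z^{\tau_j}-b)\prod_{l<j}g(z^{\tau_l}),\qquad 1\le i<L,\qquad d=r-s+\sum_{l>j}i_l\tau_l .
\]
Define the finite filter
\[
\hat f(z)=z^{i\tau_j+d}\,(1-bz^{\tau_j})\prod_{l>j}g(z^{-\tau_l}).
\]
Since $L\sum_{l>j}\tau_l\le\tau_j/3$, all exponents of $\hat f$ lie in $[2T/3-n,\,p]$. In particular, $(\hat fO)_t$ depends only on $O_{t-1},\dots,O_{t-p}$. If every $g$ is replaced by $B$, then $H\hat f$ and $f$ coincide, because $B(z)B(1/z)=1$ and $(1-bz)B(z)=z-b$. Hence~\eqref{eq:g} gives
\begin{equation}
\|H\hat f-f\|_1\le k9^kb^L,\qquad \Big\|H-\prod_jg(z^{\tau_j})\Big\|_1\le k9^kb^L.\label{eq:approx}
\end{equation}
Let $\hat S_{\bi'}$ be obtained by using $(\hat fO)_t$ in place of $(fW)_t$. The predictor is
\begin{equation}
\bar O_t=-\sum_{s<r}a_sO_{t-r+s}+\Big\langle\ba,\sum_{\bi'}y_{\bi'}\Phi(\hat S_{\bi'})\Big\rangle .\label{eq:pred}
\end{equation}
It is a time-invariant function of the last $p$ samples. The decoder uses it as follows.

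\smallskip
\textbf{\textit{Inputs}}: $Y_1,\dots,Y_N$, the law of the source, and the parameters above.

\textbf{\textit{Outputs}}: Estimates $\hat V_1,\dots,\hat V_N$ and $\hat X_1,\dots,\hat X_{N-p}$.

\textbf{\textit{Algorithm}}:
\begin{enumerate}
\item Generate $C_1,\dots,C_N$ and $(O_t)_{t\le0}$ as in~\eqref{eq:O}.
\item For $t=1,\dots,N$, compute $\bar O_t$ from~\eqref{eq:pred}, using $(\hat V_s+C_s)/\sigma$ in place of $O_s$ for $1\le s<t$. Let $\hat V_t$ be a number congruent to $Y_t$ modulo $M$ that is closest to $\sigma\bar O_t-C_t$.
\item Output $\hat X_t=\alpha^{-1}\sum_{j=0}^ph_j\hat V_{t+j}$.
\end{enumerate}

\begin{proposition}\label{prop:dec}
There is an absolute constant $c$ such that, if
\[
k\ge(n\ln K/\epsilon)^c+c\ln\Lambda,\qquad T\ge(k+m+\Lambda)^c,\qquad M\ge\frac{2\Lambda}\pi\,e^{I_n+4\epsilon},
\]
then $\hat V_t=V_t$ for all $1\le t\le N$ with probability at least $1-5Ne^{-\Lambda}$.
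\end{proposition}

\begin{proof}
For large $c$, the hypotheses imply $L\ge k_*^2$, $k\ge k_*$ and $T\ge4(n+m)$. Let $\bar O_t$ be computed from the true past. By induction on $t$, the decoder succeeds if $|O_t-\bar O_t|<M/(2\sigma)$ for all $1\le t\le N$. Since $2\sigma\sqrt{2\Lambda}=2\Lambda/\pi$, it suffices by~\eqref{eq:sigmastar} to show that, in the Gaussian model,
\begin{equation}
\Pr\Big(|O_t-\bar O_t|>(1+3\epsilon)\sigma_*\sqrt{2\Lambda}\Big)\le3e^{-\Lambda}\label{eq:tail}
\end{equation}
for each $t$. We compare $O_t-\bar O_t$ with
\[
e_t=\sum_{\bi'}y_{\bi'}\big\langle\ba,\,A_{\bi'}-\Phi(S_{\bi'})\big\rangle .
\]

\emph{The approximation error.} The $s$th coordinate of $\sum_{\bi'}y_{\bi'}A_{\bi'}$ is the output of $\prod_jg(z^{\tau_j})$, with input $W$, at time $t-r+s$. So $O_t-\bar O_t$ differs from $e_t$ only through at most $2nT^k$ scalar errors, each of which is the output of a filter in~\eqref{eq:approx} with input $W$. With probability at least $1-e^{-\Lambda}$, all of them are at most
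\[
\vartheta=k9^kb^L\Big(K+\sqrt{2\Lambda+2\ln(4nT^k)}\Big)
\]
in absolute value. On this event,~\eqref{eq:Phi} and $\|y\|_1\le3^k$ give
\[
|O_t-\bar O_t-e_t|\le|\ba|\,\vartheta\,\big(\sqrt n+4\cdot3^kT^kK^2\sqrt{nT^k}\big)\le\epsilon\sigma_* .
\]
The last step holds because $b^L=e^{-\Omega(T)}$, while the other factors and $1/\epsilon$ are $e^{O(k\ln T)}$.

\emph{The tail of $e_t$.} The summands of $e_t/\sigma_*$ are independent. Each is the sum of two independent terms. One is a centered Gaussian, coming from $g^{\otimes\kappa}\cdot G$. The other comes from $g^{\otimes\kappa}\cdot\bar X-\Phi(S_{\bi'})$. By~\eqref{eq:g}, \eqref{eq:sigmastar} and~\eqref{eq:Phi}, it is bounded by
\[
\chi=2K\,3^\kappa(3/4)^{k-\kappa}\le\epsilon/\sqrt\Lambda,
\]
where the inequality follows from the hypothesis on $k$.

Remove the bounded term of the subarray that contains the exceptional block, if there is one. This changes $e_t/\sigma_*$ by at most $\chi\le\epsilon$. The remaining terms are centered, and their variances sum to at most $\sum y_{\bi'}^2=1$. Bernstein's inequality, whose proof allows Gaussian summands, shows that their sum exceeds $x=(1+\epsilon)\sqrt{2\Lambda}$ in absolute value with probability at most
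\[
2\exp\Big(-\frac{x^2}{2(1+\chi x/3)}\Big)\le2e^{-\Lambda}.
\]
This proves~\eqref{eq:tail}. A union bound over $t$, and the cost $2Ne^{-\Lambda}$ of passing to the Gaussian model, complete the proof.
\end{proof}

\subsection{Proof of the Main Result}

We will use the following bound of Ziv and Zamir~\cite{ziv85,zamir96}. Suppose that a vector $X\in\RR^n$ has a reconstruction $\hat X$ with $\EE|X-\hat X|^2\le nd$, and let $G$ be independent of both. Then
\begin{equation}
I(X;X+\sqrt{D'}G)\le I(X;\hat X)+I(X;X+\sqrt{D'}G\mid\hat X)\le I(X;\hat X)+\tfrac n2\ln(1+d/D').\label{eq:ziv}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parameters.} Put $\epsilon'=\epsilon/100$. Let $m'$ be the least integer with $m'\ge1/\gamma$ and $e^{-(m')^\gamma}\le D/400$, and let
\[
m=m'+\big\lceil(2\Lambda+2\ln\alpha)^{1/\gamma}\big\rceil .
\]
Definition~\ref{def:short} bounds $\EE X_0^2$ in terms of $\gamma$, so $R_X(D)\le c_\gamma\ln\frac1D$ for some $c_\gamma\ge1$. Take $n=\lceil100\,c_\gamma m'\ln\frac1D\rceil$. Then $n$ is polynomial in $\ln\frac1D$, and $\ln K=O_\gamma(\ln\frac1D+\ln\Lambda)$. Let $k$ and $T$ be the least integers allowed by Proposition~\ref{prop:dec} with $\epsilon'$. They satisfy~\eqref{eq:size} and do not depend on the source. We use the decoder designed for $X^{(m)}$, and $I_n$ refers to this process.

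\emph{Overload.} Two shifts of the law of $Z_t$ are within total variation distance equal to the difference of the shifts. Since $H$ is causal and preserves energy, the laws of $(V_1,\dots,V_N)$ under the inputs $X$ and $X^{(m)}$ are within distance
\[
\alpha\sum_{t=1}^N\EE\big|\big(H(X-X^{(m)})^{\mathrm{on}}\big)_t\big|\le\alpha Ne^{-m^\gamma/2}\le Ne^{-\Lambda}.
\]
Failure is determined by this vector and the decoder's own randomness. Its probability is thus at most $6Ne^{-\Lambda}=\eta$, provided that
\begin{equation}
\ln M\ge I_n+\ln(2\Lambda/\pi)+4\epsilon'.\label{eq:need}
\end{equation}

\emph{The rate~\eqref{eq:rate}.} Let $R_n(\,\cdot\,,d)$ be the per-sample rate-distortion function of $n$ consecutive samples of a process. Then
\[
R_n(X^{(m)},1.5D)\le R_n(X^{(m')},1.2D)\le\Big(1+\frac{m'}n\Big)R_{X^{(m')}}(1.15D)\le\Big(1+\frac{m'}n\Big)R_X(D)\le R_X(D)+0.01 .
\]
For the first and third inequalities, reuse a test channel for a nearby process. This does not increase the mutual information, and both approximants are within $\sqrt D/20$ of $X$ in $L^2$. For the second, keep the first $n$ of every $n+m'$ samples. The kept blocks are independent, so their mutual informations with a reconstruction sum to at most the total. Their average distortion is larger by a factor of at most $1+m'/n\le1.01$, and $R_n$ is convex.

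Now apply~\eqref{eq:ziv} with $D'=\sigma^2/\alpha^2=6\Lambda D/\pi^2$. As $\Lambda\ge\ln12$, we have $1.5D\le D'$, and so
\begin{equation}
I_n\le R_X(D)+0.01+\tfrac12\ln2 .\label{eq:In}
\end{equation}
Since $0.01+\frac12\ln2+4\epsilon'<\ln(\pi/2)$, condition~\eqref{eq:rate} implies~\eqref{eq:need}.

\emph{The rate~\eqref{eq:rateslb}.} Write $\tilde X=X^{(m)}+\sqrt{D'}G$, so that $I_n=h(\tilde X_1^n)/n-\frac12\ln(2\pi eD')$. Fix $n_0$ with $h(X_1^{n_0})/n_0\le\bar h(X)+\epsilon'/2$. As $\Lambda D\to0$, we have $n\to\infty$ and $\tilde X_1^{n_0}\to X_1^{n_0}$ in $L^2$. Differential entropy is upper semicontinuous under such convergence, because relative entropy with respect to a Gaussian law is lower semicontinuous. Also, $h(\tilde X_1^j)/j$ is nonincreasing in $j$. Hence $h(\tilde X_1^n)/n\le\bar h(X)+\epsilon'$ once $\Lambda D$ is small. The right side of~\eqref{eq:need} is then at most
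\[
R_{\mathrm{SLB}}(D)-\tfrac12\ln\frac{6\Lambda}{\pi^2}+\ln\frac{2\Lambda}{\pi}+5\epsilon'=R_{\mathrm{SLB}}(D)+\tfrac12\ln\frac{2\Lambda}3+5\epsilon' .
\]

\emph{Distortion.} For $t\ge1$ we have $\sum_{j\ge0}h_j(HX^{\mathrm{on}})_{t+j}=X_t$. When unwrapping succeeds,
\[
\hat X_t-X_t=\alpha^{-1}\sum_{j\le p}h_jZ_{t+j}-\sum_{j>p}h_j(HX^{\mathrm{on}})_{t+j}.
\]
The first sum has $L^2$ norm at most $\sqrt D$. A tap beyond $p$ must involve a tap beyond $L$ of some section, so $\sum_{j>p}|h_j|\le k3^kb^L$. The second sum thus has norm at most $k9^kb^L\|X_0\|_2\le\epsilon\sqrt D/3$, if the constant in Proposition~\ref{prop:dec} is taken large enough. Therefore
\begin{equation}
\EE\big[(\hat X_t-X_t)^2\,\mathbf 1\{\text{success}\}\big]\le(1+\epsilon)D,\label{eq:dist}
\end{equation}
and dividing by the probability of success gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loglog}]
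Apply Theorem~\ref{thm:main} at distortion $D/2$ with $\epsilon=\frac12$, $N=\lceil\exp(\ln^{c+2}\frac1D)\rceil$ and $\eta=1/N$. Then $\log\Lambda=O(\log\log\frac1D)$. By~\eqref{eq:size}, $\ln p=O(\ln^{c+1}\frac1D)$, so $p/N\le D$ for small $D$. Inequality~\eqref{eq:ziv} gives $R_X(D/2)\le R_X(D)+1$. Taking the least admissible $M$ proves the bound on the rate.

Clip each $\hat X_t$ to $[-m,m]$. Clipping $X_t$ changes it by at most $\|X_t-X^{(m)}_t\|_2=o(\sqrt D)$ in $L^2$. So by~\eqref{eq:dist}, success contributes at most $\frac34D+o(D)$ to the mean squared error. Failure contributes at most $8m^2\eta+o(D)=o(D)$.
\end{proof}

\section{Modulo ADCs for Jointly Stationary Processes}\label{sec:joint}

Now let $X_t$ take values in $\RR^Q$. Each coordinate is acquired by its own converter~\eqref{eq:model}, with the same filter $H$, an independent dither and a modulus $M_q$. The converters do not communicate. We say that $X$ has short memory if Definition~\ref{def:short} holds with vector-valued $m$-dependent approximants, the two bounds being required of each coordinate. Let $R_X(D)$ be the rate per time step needed by an encoder that sees all coordinates, when the mean squared error averaged over coordinates is $D$.

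\begin{theorem}\label{thm:array}
Let $\gamma,\epsilon,D,N,\eta,\alpha$ be as in Theorem~\ref{thm:main}, and put $\Lambda=\ln(6QN/\eta)$. There are $k$ and $T$, independent of the source and satisfying~\eqref{eq:size} with $c=c(\gamma,\epsilon,Q)$, such that the following holds. For every $\RR^Q$-valued source with short memory of parameter $\gamma$ there are moduli with
\[
\sum_{q=1}^Q\log M_q\le R_X(D)+Q(\log\Lambda+1),
\]
and a decoder that, from $N$ outputs of each converter, unwraps all streams up to time $N-p$ with probability at least $1-\eta$. Conditioned on this event, it reconstructs each coordinate up to time $N-2p$ with mean squared error at most $(1+\epsilon)D/(1-\eta)$.
\end{theorem}

\begin{proof}
Repeat Section~\ref{sec:scalar} with blocks of $n$ time steps. These have dimension $nQ$ and norm at most $K=3\alpha m\sqrt{nQ}$. Let $c_\gamma$ depend on $Q$, and take $T\ge3(Q+1)n$.

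Order the coordinates of a block first by stream and then by time. For stream $q$, let $\sigma_q^2\ge1$ be the least of its $n$ squared Cholesky pivots in $\Sigma_\kappa$, and let $r$ and $\ba$ be the corresponding position and prediction vector. By Proposition~\ref{prop:core},
\[
\sum_q\ln\sigma_q\le\frac1{2n}\ln\det\Sigma_\kappa\le I_n+\epsilon' .
\]
The predictor~\eqref{eq:pred} for stream $q$ at time $t$ now uses the past of that stream, the streams $q'<q$ up to time $t+n$, and all streams up to time $t-(2T/3-n)$. In round $j=1,\dots,N$, unwrap stream $q$ at time $j-qn$, if this time is positive, for $q=1,\dots,Q$ in turn. Every sample that a predictor needs is then already available.

The bound~\eqref{eq:tail} holds for each stream with $\sigma_q$ in place of $\sigma_*$. Taking $M_q=\lceil(2\Lambda/\pi)e^{3\epsilon'}\sigma_q\rceil$, the total failure probability is at most $6QNe^{-\Lambda}=\eta$. The proof of~\eqref{eq:In} gives $I_n\le R_X(D)+0.01+\frac Q2\ln2$, and rounding up at most doubles each modulus. This yields the sum rate. The distortion is bounded as before.
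\end{proof}

\section{Conclusions and Outlook}\label{sec:conc}

A modulo ADC preceded by a fixed all-pass cascade can exploit the entire statistical structure of a short-memory source, and not only its spectrum. The encoder remains a linear time-invariant filter followed by a scalar modulo quantizer, and the decoder still predicts and unwraps one sample at a time.

Several questions remain open. For sources whose entropy rate is $-\infty$, the backoff in~\eqref{eq:rate} is about $2\delta$. The second $\delta$ comes from Lemma~\ref{lem:noise}, and a direct treatment of uniform noise might remove it. We do not know whether the delay can be made polynomial in $1/D$, or whether the decoder can learn the law of the source from the folded samples alone. For an implementation, the main issues are the complexity of the predictor and the accuracy required of the analog delay lines.

\end{document}
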